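\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the size of lattice ambiguities among stable signals\\ in Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Gabor phase retrieval}, a signal has to be identified from its spectrogram. Alaifari, Bartolucci, Steinerberger and Wellershoff asked whether lattice samples suffice for signals whose local Lipschitz constant on the whole time-frequency plane is at most $\nu$. They gave a negative answer on balls, for a weighted Sobolev norm and large $\nu$. We give a negative answer on the whole plane and identify the optimal threshold for $\nu$ in their norm. We also construct counterexamples which are stable in the unweighted $L^p$ norm, $1\le p<\infty$, with constants arbitrarily close to that of any given nonzero finite Hermite expansion. Finally, we show that this stronger stability forces approximate uniqueness, and we determine the sharp rate: the largest ambiguity on a lattice of spacing $a$ is $\exp(-(\pi/4+o(1))/a^2)$.
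\end{abstract}

\section{Introduction}

In many imaging and audio applications, a linear transform of an object is known only in absolute value. Reconstructing the object from such data is called \emph{phase retrieval}. We study this problem for the \emph{Gabor transform}
\[
\G f(x,\omega):=\int_\R f(t)\varphi(t-x)e^{-2\pi it\omega}\dd t,\qquad \varphi(t):=2^{1/4}e^{-\pi t^2}.
\]
Throughout, $1\le p<\infty$. Signals belong to the modulation space $M^p(\R)$ of tempered distributions with $\|f\|_{M^p}:=\|\G f\|_{L^p(\R^2)}<\infty$; in particular, $M^2(\R)=L^2(\R)$. Constant phase factors cannot be recovered, so we put
\[
d(f,g):=\min_{|\lambda|=1}\|g-\lambda f\|_{M^p}.
\]
We call $(f,g)$ a \emph{counterexample pair} for $\Lambda\subset\R^2$ if $d(f,g)>0$ and $|\G f|=|\G g|$ on $\Lambda$.

There are no counterexample pairs for $\R^2$, whereas every lattice has some \cite{AW,GL}. The stability of the continuous problem at $f$ is measured by the smallest constant $s_p(f)\in[1,\infty]$ such that
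\begin{equation}\label{eq:s}
d(f,g)\le s_p(f)\,\big\||\G f|-|\G g|\big\|_{L^p(\R^2)},\qquad g\in M^p(\R).
\end{equation}
Following Grohs and Rathmair \cite{GR19}, much of the literature uses a weighted Sobolev norm on the right-hand side. This gives a constant $c_p(f)\le s_p(f)$, recalled in Section~\ref{ssec:constants}. We write
\[
\mathcal N_\nu:=\{f: s_p(f)\le\nu\}\subset\mathcal M_\nu(\R^2):=\{f:c_p(f)\le \nu\}.
\]
The class $\mathcal M_\nu(B_R)$ is defined like $\mathcal M_\nu(\R^2)$, with both norms taken over the ball $B_R$. Two lines of earlier work are relevant here.

\begin{itemize}
\item Alaifari, Bartolucci, Steinerberger and Wellershoff showed that stability on a ball does not exclude counterexamples.

\begin{theorem}[{\cite[main result]{ABSW}}]\label{thm:old}
For $1\le p<2$ and $2p/(2-p)<q<\infty$, some $\nu>0$ has the property that $\mathcal M_\nu(B_R)$ contains a counterexample pair for $\R\times a\Z$ whenever $R>1$ and $a>0$.
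\end{theorem}

Here $q$ is a parameter of the weighted norm. Their pair is $\varphi\pm i\gamma\varphi(\cdot-1/a)$, and their proof needs the zeros of the Gabor transforms to lie outside $B_R$. Thus $\gamma\to0$ as $R\to\infty$, and no counterexample survives in the limit.

\item On the whole plane, the local Lipschitz constant is infinite on a dense set, even for weighted Sobolev norms \cite{APTW}. Closeness to the Gaussian therefore does not imply stability. The same paper gives a dense set of signals which are stable for the $H^1$ norm. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} proved that $s_2(f)<\infty$ for every finite linear combination $f$ of Hermite functions. These signals, however, are determined by their samples on any lattice of density greater than one \cite{W}.
\end{itemize}

The first question below is Question~1 of \cite{ABSW}, where it was left open. The second is its quantitative form.

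\begin{question}\label{q1}
Given $\nu>0$, does some lattice admit no counterexample pair in $\mathcal M_\nu(\R^2)$?
\end{question}

\begin{question}\label{q2}
How far apart can two normalized signals in the smaller class $\mathcal N_\nu$ be if their spectrograms agree on a lattice?
\end{question}

Our contributions are the following.
\begin{enumerate}
\item \emph{Counterexamples can be stable on the whole plane, without weights or derivatives.} For every lattice, every nonzero finite Hermite expansion $f$ is a limit of counterexample pairs $(f_+,f_-)$ with $s_p(f_\pm)\to s_p(f)<\infty$ (Theorem~\ref{thm:main}). This holds for all $1\le p<\infty$, including $p=2$.

\item \emph{Question~\ref{q1} has a negative answer down to the optimal threshold.} The class $\mathcal M_\nu(\R^2)$ is empty for $\nu<c_p(0)$. For every $\nu>c_p(0)$, it contains counterexample pairs for every lattice (Theorem~\ref{thm:threshold}).

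\item \emph{The largest ambiguity in $\mathcal N_\nu$ is $\exp(-(\pi/4+o(1))/a^2)$.} This holds for every $\nu>s_p(\varphi)$ and for lattices of any shape, as their spacing $a$ tends to zero (Corollary~\ref{cor:rate}). The upper bound requires only one of the two signals to be stable (Theorem~\ref{thm:upper}).
\end{enumerate}

The closest precedents for the upper bound are due to Grohs and Rathmair \cite{GR21} and to Jaming and Rathmair \cite{JR}. They obtain approximate recovery on bounded regions from finitely many samples, under connectivity assumptions. We know of no earlier sharp rate. Exact uniqueness can be achieved by certain uniformly discrete sets which are not lattices \cite{DGLT}.

\begin{remark}
Recurring notation is collected in Appendix~\ref{app}.
\end{remark}

\section{Preliminaries and main concepts}

We write $z=x+iy$. The letter $C$ denotes constants which may change from line to line and may depend on $p$ and on other parameters that have been fixed.

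\subsection{Fock spaces}\label{ssec:fock}

Let $\mathrm d\mu:=e^{-p\pi|z|^2/2}\dd x\dd y$, let $\|\cdot\|$ be the norm of $L^p(\mu)$, and let $\F^p$ be the subspace of entire functions. The Bargmann transform $\mathcal B$ satisfies
\[
|\G f(x,-y)|=|\mathcal Bf(z)|e^{-\pi|z|^2/2}
\]
and is an isometric isomorphism from $M^p(\R)$ onto $\F^p$ \cite{Gro,ST}. Finite Hermite expansions correspond to polynomials, which are dense, and $\mathcal B\varphi=1$. A signal whose Gabor transform decays faster than every power is a Schwartz function. We transfer $d$, $s_p$, $c_p$ and the notion of a counterexample pair to $\F^p$. The reflection $y\mapsto-y$ preserves all norms and all classes of sampling sets used below, so we suppress it.

The shifts
\[
U_\zeta H(z):=H(\zeta+z)e^{-\pi\bar\zeta z-\pi|\zeta|^2/2}
\]
translate $|H|e^{-\pi|\cdot|^2/2}$ and are therefore isometries. Subharmonicity of $|U_zH|^p$ gives
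\begin{equation}\label{eq:point}
|H(z)|^pe^{-p\pi|z|^2/2}\le C\int_{B_1(z)}|H|^p\dd\mu.
\end{equation}
In particular, bounded subsets of $\F^p$ are normal families. For $\alpha>\pi$, put $N_\alpha(H):=\sup_z|H(z)|e^{-\alpha|z|^2/2}$. By \eqref{eq:point},
\[
N_\alpha(U_\zeta H)^p\le C\int_\C|H(z)|^pe^{-p(\alpha-\pi)(|z-\zeta|-1)_+^2/2}\dd\mu(z),
\]
and integration in $\zeta$ yields
\begin{equation}\label{eq:max}
\big\|\zeta\mapsto N_\alpha(U_\zeta H)\big\|_{L^p(\C)}\le C\|H\|.
\end{equation}

The Brezis--Lieb lemma \cite{BL} states that $\|H_n\|^p-\|H_n-H\|^p\to\|H\|^p$ if $(H_n)$ is bounded in norm and $H_n\to H$ almost everywhere. If moreover $\|H_n\|=1$ and $G_n\to G$ in norm, two applications of it give
\begin{equation}\label{eq:BL}
\|H_n+G_n\|^p\to\|H+G\|^p+1-\|H\|^p.
\end{equation}

\subsection{Two local Lipschitz constants}\label{ssec:constants}

Entire functions of equal modulus agree up to a constant phase. Hence $s_p(F)$ is the supremum of $d(F,G)/\||F|-|G|\|$ over all $G$ with $d(F,G)>0$. It follows that $s_p$ is lower semicontinuous. It is invariant under shifts, rotations and multiplication by nonzero scalars.

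Fix $q\in[p,\infty)$; this covers the range in Theorem~\ref{thm:old}. The norm used in \cite{ABSW} is
\[
\|J\|_\D:=\|J\|_{W^{1,p}(\R^2)}+\|J\|_{L^q(\R^2)}+\|(|x|+|y|)^4J\|_{L^q(\R^2)}.
\]
The constant $c_p(f)$ is defined by \eqref{eq:s} with $\|\cdot\|_\D$ on the right-hand side. Bounded sets for this norm are relatively compact in $L^p(\R^2)$. Indeed, Rellich's theorem applies on balls, and H\"older's inequality bounds the tails uniformly, since $|z|^{-4}$ lies in every $L^r$, $r\ge1$, at infinity.

\subsection{Sampling sets and their spacing}\label{ssec:lattices}

Lattices have rank two in this paper. By a \emph{sampling set} we mean a lattice or a set of lines $e^{i\vartheta}(\R+ia\Z)$. Its \emph{spacing} $a(\Lambda)$ is the largest $a$ such that $\Lambda\subset e^{i\vartheta}(\R+ia\Z)$ for some $\vartheta$. For a lattice, $1/a(\Lambda)$ is the length of a shortest nonzero vector of the dual lattice. Both $a\Z^2$ and $\R\times a\Z$ have spacing $a$. A translate of a lattice is assigned the spacing of that lattice.

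After a rotation, a lattice of spacing one has the form
\begin{equation}\label{eq:normal}
\ell\Z+(\ell'+i)\Z,\qquad |\ell'|\le\ell/2,\qquad 0<\ell\le2/\sqrt3.
\end{equation}
The last bound holds because the dual vector $(1/\ell,-\ell'/\ell)$ has length at least one. Since $1/3+1/4<1$, every open disc of radius $a(\Lambda)$ meets $\Lambda$.

\section{There are counterexamples with divergent slope}\label{sec:construction}

\subsection{A family of multipliers}

Multiplying a polynomial by $1\pm i\delta e^{\pi z/a}$ produces counterexample pairs; this idea comes from \cite{AW,ABSW}. To make the two members of a pair as different as stability allows, we insert a further factor. For $0\le\theta<1$ and $L>0$, let
\[
K(z):=e^{-\theta\pi z^2/2}\,\frac{\cosh\big(\theta\pi L\sqrt{L^2+z^2}\big)}{\cosh(\theta\pi L^2)}.
\]
This is an even entire function with real Taylor coefficients. The hyperbolic factor is classical in antenna design \cite{vdM}. It makes $K$ close to $1$ near the origin, while leaving the quadratic exponent at infinity unchanged.

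\begin{lemma}\label{lem:K}
For $x\ne0$, the root $w=\sqrt{L^2+z^2}$ with positive real part satisfies $|x|\le\re w\le\sqrt{L^2+x^2}$. For all $z$,
\begin{equation}\label{eq:K}
|K(z)|\le\exp\Big(\frac{\theta\pi}2(y^2-x^2)+\theta\pi\min\Big\{\frac{x^2}2,L|x|\Big\}\Big),\qquad K(x)\ge e^{-\theta\pi x^2/2}.
\end{equation}
Moreover, $K\to1$ pointwise as $L\to\infty$.
\end{lemma}

\begin{proof}
The number $s=(\re w)^2$ solves $s-x^2y^2/s=L^2+x^2-y^2$. The left-hand side increases with $s$, and evaluation at $x^2$ and $L^2+x^2$ gives the bounds on $\re w$. For the upper bound in \eqref{eq:K}, use $|\cosh\zeta|\le\cosh\re\zeta$, the inequality $\cosh(s+t)\le e^t\cosh s$ for $t\ge0$, and
\[
L\sqrt{L^2+x^2}-L^2\le\min\{x^2/2,L|x|\}.
\]
The case $x=0$ follows by continuity. The lower bound holds because $\cosh$ increases on $[0,\infty)$. The limit follows from $L\sqrt{L^2+z^2}=L^2+z^2/2+o(1)$.
\end{proof}

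Fix a polynomial $P\neq0$ and $\tau\in\{0,1\}$. For $a,\xi>0$ and $\vartheta\in\R$, put $b:=\pi/a$ and
\begin{equation}\label{eq:pair}
E(z):=e^{-b\xi}(e^{bz}-\tau e^{-bz}),\qquad F^\pm(z):=P(z)\,\big(K\cdot(1\pm iE)\big)(e^{-i\vartheta}z).
\end{equation}
By \eqref{eq:K}, these are Bargmann transforms of Schwartz functions. The function $E$ is nonconstant and is real on $\R+ia\Z$. Hence $(F^+,F^-)$ is a counterexample pair for $e^{i\vartheta}(\R+ia\Z)$. We consider sequences $F_n^\pm$ of such pairs, with arbitrary angles $\vartheta_n$, in two regimes:
\begin{itemize}
\item[(I)] $a$ is fixed, $\theta=0$ (so that $K=1$), and $\xi_n\to\infty$;
\item[(II)] $\theta\in(0,1)$ is fixed, $a_n\to0$, $L_n=\sqrt{b_n}$, and $\xi_n=b_n/(2\pi\theta)$.
\end{itemize}

The next two proofs use only the following properties of $P$. We have $|P(z)|\le C(1+|z|)^{\deg P}$ everywhere, $|P(z)|\ge1/C$ for $|z|\ge x_1$ with some $x_1>0$, and $P'/P\to0$ at infinity. These hold uniformly for all rotations of $P$. We may therefore compute with $\vartheta_n=0$. We also drop the index $n$.

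\begin{lemma}\label{lem:size}
In both regimes, $F_n^\pm\to P$ in $\F^p$. In regime (II),
\[
a_n^2\log d(F_n^+,F_n^-)\to-\frac{\pi}{2\theta(1+\theta)}.
\]
\end{lemma}

\begin{proof}
In regime (I), $\|F^\pm-P\|\le Ce^{-b\xi}\to0$. In regime (II), we have $|K|\le e^{\theta\pi y^2/2}$, so $\|PK-P\|\to0$ by dominated convergence. Also, by \eqref{eq:K},
\[
|KE|e^{-\pi|z|^2/2}\le2\exp\Big(-b\xi+(b+\pi L)|x|-\frac\pi2(1+\theta)x^2-\frac\pi2(1-\theta)y^2\Big).
\]
Completing the square gives
\[
\|PKE\|\le Cb^{\deg P}\exp\Big(-b\xi+\frac{(b+\pi L)^2}{2\pi(1+\theta)}\Big)=\exp\Big(-\frac{b^2}{2\pi\theta(1+\theta)}+o(b^2)\Big).
\]
This proves the convergence and the upper bound for the distance.

For real $x_1,x_2$, the determinant $F^+(x_1)F^-(x_2)-F^+(x_2)F^-(x_1)$ does not change when $F^+$ is replaced by $F^+-\lambda F^-$. Computing it and using \eqref{eq:point}, we find
\begin{equation}\label{eq:det}
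|E(x_2)-E(x_1)|\prod_{j=1}^2|P(x_j)K(x_j)|e^{-\pi x_j^2/2}\le C\,d(F^+,F^-)\|F^-\|.
\end{equation}
Take $x_1$ as above and $x_2=b/(\pi(1+\theta))$. For large $b$, we have $|E(x_2)-E(x_1)|\ge\frac12e^{b(x_2-\xi)}$. The lower bound in \eqref{eq:K} then gives
\[
C\,d(F^+,F^-)\ge\exp\Big(b(x_2-\xi)-\frac\pi2(1+\theta)x_2^2\Big)=\exp\Big(-\frac{b^2}{2\pi\theta(1+\theta)}\Big).\qedhere
\]
\end{proof}

\subsection{The slope of the counterexamples}

The quantity $|F'/F-\pi\bar z|$ is the length of the gradient of $\log(|F|e^{-\pi|z|^2/2})$. We need it to be large far from the origin, except near the lines which carry the zeros.

\begin{definition}\label{def:slope}
A sequence $(F_n)$ of entire functions has \emph{divergent slope} if there are sets $Z_n$, each a union of at most three lines, with the following property. For all $\eta,M>0$ there is $R$ such that
\[
F_n(z)\ne0\quad\text{and}\quad\Big|\frac{F_n'(z)}{F_n(z)}-\pi\bar z\Big|\ge M
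\]
whenever $n\ge R$, $|z|\ge R$ and $\operatorname{dist}(z,Z_n)\ge\eta$.
\end{definition}

This property passes to subsequences.

\begin{lemma}\label{lem:slope}
In both regimes, $(F_n^+)$ and $(F_n^-)$ have divergent slope.
\end{lemma}

\begin{proof}
Let $Z$ consist of the lines $x=0$ and $x=\pm\xi$. Fix $\eta>0$. All estimates below are uniform in $\operatorname{dist}(z,Z)\ge\eta$, as $n$ and $|z|$ tend to infinity.

The function $m:=1\pm iE$ is a sum of terms of moduli $1$, $e^{b(x-\xi)}$ and $\tau e^{-b(x+\xi)}$. Relative to the largest of these, the other two add up to at most $\varrho:=e^{-b\eta}+e^{-b\xi}$. In both regimes, $\limsup\varrho<1$ and $b\varrho$ is bounded. Hence $m(z)\ne0$, and $m'/m$ differs from the logarithmic derivative of the largest term by at most $2b\varrho/(1-\varrho)$. Thus
\[
m'/m=\beta\operatorname{sgn}x+O(1),\qquad\text{where }\beta\in\{0,b\}\text{ and }\beta=0\text{ if }|x|<\xi.
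\]
In regime (I), this shows that $(F^\pm)'/F^\pm=O(1)$, which suffices.

In regime (II), let $w$ be as in Lemma~\ref{lem:K} and put $V:=Lz/w$. Since $\re w\ge\eta$, we have $K(z)\ne0$ and
\[
\frac{K'}K=-\theta\pi z+\theta\pi V\tanh(\theta\pi Lw)=-\theta\pi z+\theta\pi V+O\big(|z|Le^{-2\theta\pi L\eta}\big).
\]
Therefore $(F^\pm)'/F^\pm-\pi\bar z=\Gamma+o(|z|)$, where
\[
\Gamma:=-(1+\theta)\pi x+i(1-\theta)\pi y+\theta\pi V+\beta\operatorname{sgn}x.
\]
It remains to show that $|\Gamma|\ge|z|/C$. For given $\beta$, the modulus $|\Gamma|$ is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. So let $x>0$ and $y\ge0$. As $\im w=xy/\re w$,
\[
\im V=\frac{Ly\,((\re w)^2-x^2)}{|w|^2\re w}\ge0.
\]
Hence $\im\Gamma\ge(1-\theta)\pi y$, which settles the case $y\ge x$.

If $y\le x$, then $\re z^2\ge0$. Thus $|w|\ge\max\{L,|z|\}$ and $|V|\le\min\{\sqrt2x,L\}$. For $\beta=0$, we get $-\re\Gamma\ge(2-\sqrt2)\pi x$. For $\beta=b$, we have $x\ge\xi$, so that $b\le2\pi\theta x$ and $L=o(x)$. Then $-\re\Gamma\ge(1-\theta)\pi x-o(x)$.
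\end{proof}

\section{On the stability of the counterexamples}\label{sec:stability}

We now show that $s_p$ is continuous along sequences with divergent slope. The argument follows the concentration-compactness scheme of Lions \cite{Lions}; see \cite{ADRT} for another use of that scheme in phase retrieval. A perturbation splits into a part which stays in a bounded region and a part which escapes. The escaping part is visible in the modulus because the phase of the signal oscillates quickly. A related equipartition of real and imaginary parts on circles is the basis of \cite{BDPRT}. Put
\[
\kappa:=\frac1{2\pi}\int_0^{2\pi}|\cos s|^p\dd s.
\]

\subsection{Perturbations far from the origin}

\begin{lemma}\label{lem:osc}
Let $(F_n)$ have divergent slope, let $|\zeta_n|\to\infty$ and $t_n>0$, and put $\Phi_n:=U_{\zeta_n}F_n/t_n$ and $e_n:=\Phi_n/|\Phi_n|$. Let $B\subset\C$ be bounded and measurable, let $h_n\to h$ in $L^\infty(B)$, and put $\delta_n:=|\Phi_n+h_n|-|\Phi_n|$. Then:
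\begin{itemize}
\item[(a)] $\min\{|\delta_n-|h||,\ |\delta_n-\re(h\bar e_n)|\}\to0$ in measure on $B$;
\item[(b)] for continuous $\chi:\R\to\R$, the functions $\chi(\re(h\bar e_n))$ converge to $\frac1{2\pi}\int_0^{2\pi}\chi(|h|\cos s)\dd s$ in the weak-$*$ topology of $L^\infty(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to prove the claims along a subsequence of any given subsequence. We may thus assume that each line in $Z_n-\zeta_n$ converges or leaves every compact set. Let $\Omega$ be the complement of the limiting lines. We have
\[
\frac{\Phi_n'}{\Phi_n}(z)=\frac{F_n'}{F_n}(\zeta_n+z)-\pi\overline{(\zeta_n+z)}+\pi\bar z.
\]
On each relatively compact open subset of $\Omega$, the function $\Phi_n$ is therefore eventually zero-free, and $q_n:=\Phi_n/\Phi_n'$ tends to zero uniformly. By Cauchy's estimate, $q_n'\to0$ locally uniformly too. With $\partial=\partial/\partial z$ and $k\in\Z\setminus\{0\}$,
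\[
\frac1{1+\log^2|\Phi_n|}=2q_n\,\partial\big(\arctan\log|\Phi_n|\big),\qquad e_n^k=\frac2k\,q_n\,\partial(e_n^k).
\]
Integration by parts shows that both left-hand sides tend to zero when tested against $C_c^\infty(\Omega)$. They are bounded and $\Omega$ has full measure, so they tend to zero weak-$*$ in $L^\infty(\C)$.

The first limit shows that $|\log|\Phi_n||\to\infty$ in measure on $B$. Then (a) follows from the elementary inequalities
\[
|\delta_n-|h_n||\le2|\Phi_n|,\qquad 0\le\delta_n-\re(h_n\bar e_n)\le\frac{|h_n|^2}{2|\Phi_n|}.
\]
The second limit gives (b) for polynomials $\chi$. Uniform approximation gives the general case.
\end{proof}

\begin{lemma}\label{lem:far}
Let $(F_n)$ have divergent slope and let $Q:=[-\frac12,\frac12]^2$. For every $\epsilon>0$ there is $R$ such that
\begin{equation}\label{eq:far}
\int_{\zeta+Q}\big||F_n+H|-|F_n|\big|^p\dd\mu\ge\kappa\int_{\zeta+Q}|H|^p\dd\mu-\epsilon\int_{\zeta+3Q}|H|^p\dd\mu
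\end{equation}
for all $n\ge R$, all $|\zeta|\ge R$ and all entire $H$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, \eqref{eq:far} fails for some $H_n$ and $\zeta_n$ with $|\zeta_n|\to\infty$. Let $t_n>0$ be the norm of $H_n$ in $L^p(\zeta_n+3Q,\mu)$ and put $h_n:=U_{\zeta_n}H_n/t_n$. In the notation of Lemma~\ref{lem:osc},
\[
\int_Q|\delta_n|^p\dd\mu<\kappa\int_Q|h_n|^p\dd\mu-\epsilon.
\]
By Montel's theorem, we may assume that $h_n\to h$ uniformly on $Q$. By part (a), $|\delta_n|\ge|\re(h\bar e_n)|$ up to a bounded error which tends to zero in measure. By part (b), $\liminf\int_Q|\delta_n|^p\dd\mu\ge\kappa\int_Q|h|^p\dd\mu$. This is a contradiction.
\end{proof}

\subsection{On the variation of the local Lipschitz constant}

\begin{lemma}\label{lem:lin}
Let $F\in\F^p\setminus\{0\}$. Then $s_p(F)\ge\kappa^{-1/p}$. If $s_p(F)<\infty$, then
\begin{equation}\label{eq:lin}
\min_{s\in\R}\|H-isF\|\le s_p(F)\,\big\|\re(H\bar F/|F|)\big\|,\qquad H\in\F^p.
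\end{equation}
\end{lemma}

\begin{proof}
We may assume that $s_p(F)<\infty$. For $t>0$, let $d(F,F+tH)=\|F+tH-e^{i\sigma_t}F\|$ with $|\sigma_t|\le\pi$. Then $|1-e^{i\sigma_t}|\|F\|\le2t\|H\|$, so $\sigma_t=O(t)$ and
\[
d(F,F+tH)/t=\|H-i(\sigma_t/t)F\|+O(t).
\]
By dominated convergence, $(|F+tH|-|F|)/t\to\re(H\bar F/|F|)$ in norm as $t\to0$. This proves \eqref{eq:lin}.

Now let $H_n:=\lambda_nU_n1/\|1\|$ with $|\lambda_n|=1$. The average of $\|\re(H_n\bar F/|F|)\|^p$ over $\lambda_n$ is $\kappa$, so we can choose $\lambda_n$ such that this quantity is at most $\kappa$. The minimizing values of $s$ in \eqref{eq:lin} are bounded, and $H_n\to0$ pointwise. By \eqref{eq:BL}, the left-hand side of \eqref{eq:lin} has lower limit at least one. Hence $1\le s_p(F)\kappa^{1/p}$.
\end{proof}

Whenever $d(F_n,G_n)>0$, we can adjust the phase of $G_n$ and write
\begin{equation}\label{eq:norm}
G_n=F_n+t_nH_n,\qquad t_n=d(F_n,G_n),\qquad\|H_n\|=1,\qquad\Delta_n:=\frac{|G_n|-|F_n|}{t_n}.
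\end{equation}

\begin{lemma}\label{lem:local}
Let $F_n\to F\ne0$ in $\F^p$ and assume \eqref{eq:norm}. Along a subsequence, $H_n\to H$ locally uniformly and $\Delta_n\to\Delta$ in $L^p_{\mathrm{loc}}$. We have $\|H\|\le1$ and $\|\Delta\|\ge\|H\|/s_p(F)$. Moreover, $\Delta=0$ only if $H=0$.
\end{lemma}

\begin{proof}
Pass to a subsequence with $H_n\to H$ locally uniformly and $t_n\to t\in[0,\infty]$. Fatou's lemma gives $\|H\|\le1$. Since $|\Delta_n|\le|H_n|$, dominated convergence gives $\Delta_n\to\Delta$ in $L^p_{\mathrm{loc}}$, where
\[
\Delta=\begin{cases}\re(H\bar F/|F|),&t=0,\\ (|F+tH|-|F|)/t,&0<t<\infty,\\ |H|,&t=\infty.\end{cases}
\]
The case $t=\infty$ is settled because $s_p(F)\ge1$.

For unimodular $\lambda_n$, put $\sigma_n:=(1-\lambda_n)/t_n$. The definition of $t_n$ gives $\|H_n+\sigma_nF_n\|\ge1$. If $\sigma_n\to\sigma$, then \eqref{eq:BL} yields
\[
\|H+\sigma F\|\ge\|H\|.
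\]
If $0<t<\infty$, constant sequences $\lambda_n$ show that $d(F,F+tH)=t\|H\|$, and both claims follow. If $t=0$, the choice $\lambda_n=e^{ist_n}$ shows that $\|H-isF\|\ge\|H\|$ for all real $s$. The norm inequality then follows from \eqref{eq:lin}; it is trivial if $s_p(F)=\infty$. If also $\Delta=0$, then $H/F$ is an imaginary constant, and so $H=0$.
\end{proof}

\begin{proposition}\label{prop:cont}
Let $(F_n)$ have divergent slope and converge in $\F^p$ to $F\ne0$. Then $s_p(F)<\infty$ and $s_p(F_n)\to s_p(F)$.
\end{proposition}

\begin{proof}
Let $r:=\liminf1/s_p(F_n)$. Along a subsequence, choose $G_n$ as in \eqref{eq:norm} with $\|\Delta_n\|\to r$, and apply Lemma~\ref{lem:local}. Let $\Omega_R$ be the union of the squares $\zeta+Q$ with $\zeta\in\Z+i\Z$ and $|\zeta|<R$. Given $\epsilon>0$, we sum \eqref{eq:far} for the perturbation $t_nH_n$ over the remaining squares. For all large $R$ and $n$, this gives
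\[
\|\Delta_n\|^p\ge\int_{\Omega_R}|\Delta_n|^p\dd\mu+\kappa\Big(1-\int_{\Omega_R}|H_n|^p\dd\mu\Big)-9\epsilon.
\]
Let $n\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. We obtain
\[
r^p\ge\|\Delta\|^p+\kappa(1-\|H\|^p).
\]
The right-hand side is positive by Lemma~\ref{lem:local}. By Lemmas~\ref{lem:lin} and~\ref{lem:local}, it is at least $s_p(F)^{-p}$. Thus $\limsup s_p(F_n)=1/r$ is finite and at most $s_p(F)$. Lower semicontinuity completes the proof.
\end{proof}

\subsection{Answering Question~\ref{q1}}

\begin{theorem}[Main result]\label{thm:main}
Let $1\le p<\infty$, let $f\ne0$ be a finite linear combination of Hermite functions, and let $\epsilon>0$. Then $s_p(f)<\infty$, and every sampling set $\Lambda$ has a counterexample pair of Schwartz functions $f_+,f_-$ with
\[
\|f_\pm-f\|_{M^p}<\epsilon,\qquad|s_p(f_\pm)-s_p(f)|<\epsilon.
\]
There is $a_0=a_0(p,f,\epsilon)>0$ such that, if $a(\Lambda)\le a_0$, the pair can be chosen to satisfy in addition
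\[
d(f_+,f_-)\ge\exp\Big(-\frac{\pi/4+\epsilon}{a(\Lambda)^2}\Big).
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:pair} with $P=\mathcal Bf$, $a=a(\Lambda)$ and $\Lambda\subset e^{i\vartheta}(\R+ia\Z)$. By Lemma~\ref{lem:size}, Lemma~\ref{lem:slope} and Proposition~\ref{prop:cont}, we have $F_n^\pm\to P$ and $s_p(F_n^\pm)\to s_p(P)<\infty$ in both regimes. Regime (I) gives the first assertion.

Choose $\theta\in(0,1)$ with $\pi/(2\theta(1+\theta))<\pi/4+\epsilon$. If no $a_0$ existed, there would be sampling sets $\Lambda_n$ with $a(\Lambda_n)\to0$ admitting no pair with all the stated properties. By Lemma~\ref{lem:size}, regime (II) provides such a pair for large $n$.
\end{proof}

Since $c_p\le s_p$, Question~\ref{q1} has a negative answer for all $\nu>s_p(\varphi)$. The weighted norm is not translation invariant, and this allows us to lower $\nu$ to the optimal threshold
\[
\nu_0:=c_p(0)=\sup_{h\ne0}\frac{\|h\|_{M^p}}{\||\G h|\|_\D}\in(0,1].
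\]

\begin{theorem}\label{thm:threshold}
Let $1\le p\le q<\infty$. If $\nu<\nu_0$, then $\mathcal M_\nu(\R^2)$ is empty. If $\nu>\nu_0$, then it contains a counterexample pair for every sampling set.
\end{theorem}

\begin{proof}
Let $H\in\F^p$. Off the zeros of $H$, the gradient of $|H|e^{-\pi|z|^2/2}$ has length $|(U_zH)'(0)|\le CN_{2\pi}(U_zH)$. This lies in $L^p$ by \eqref{eq:max}, so $|H|e^{-\pi|z|^2/2}\in W^{1,p}$. Suppose that $H\neq0$ and that this function has finite $\D$-norm. For any $F\in\F^p$, dominated convergence gives
\[
t^{-1}(|F+tH|-|F|)e^{-\pi|z|^2/2}\to|H|e^{-\pi|z|^2/2}\quad\text{in the $\D$-norm as }t\to\infty.
\]
Since $d(F,F+tH)/t\to\|H\|$, we get $c_p(F)\ge\nu_0$. This is the first assertion.

Now let $\nu>\nu_0$. Fix a pair \eqref{eq:pair} for the given sampling set, with $P=1$, $\theta=\tau=0$ and any $\xi$. Let $F$ be either member. Its zeros lie on one line, and $F'/F$ is bounded at any fixed distance from that line. Hence the constant sequence $(F)$ has divergent slope. Shifts along the sampling lines preserve counterexample pairs. It therefore suffices to show that $c_p(U_\zeta F)\le\nu$ for all large $|\zeta|$.

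Suppose not. Then there are $|\zeta_n|\to\infty$ and $G_n$ as in \eqref{eq:norm}, with $F_n=F$, such that
\[
J_n(z):=\Delta_n(\zeta_n+z)e^{-\pi|\zeta_n+z|^2/2}\quad\text{satisfies}\quad\|J_n\|_\D\le1/\nu.
\]
Along a subsequence, $J_n\to J$ in $L^p(\C)$ and $h_n:=U_{\zeta_n}H_n\to h$ locally uniformly. Then $\Delta_n\to0$ in $L^p_{\mathrm{loc}}$. By Lemma~\ref{lem:local}, we may assume that $H_n\to0$ locally uniformly. Sum \eqref{eq:far} over the squares $\zeta+Q$, $\zeta\in\Z+i\Z$, which satisfy $|\zeta|\ge R$ and do not meet $B_\rho(\zeta_n)$. Letting $n\to\infty$ gives
\[
\kappa\Big(1-\int_{B_{\rho+2}}|h|^p\dd\mu\Big)\le\int_{|z|\ge\rho}|J|^p\dd x\dd y+9\epsilon.
\]
As $\rho$ and $\epsilon$ are arbitrary, $\|h\|=1$.

Next we identify $\delta:=Je^{\pi|z|^2/2}$. In the notation of Lemma~\ref{lem:osc}, we have $\delta_n\to\delta$ in $L^p_{\mathrm{loc}}$. Let $B$ be a bounded measurable subset of $\{\delta\ne|h|\}$. By part (a) of that lemma, $\re(h\bar e_n)\to\delta$ boundedly and in measure on $B$. Part (b), with $\chi(s)=s$ and $\chi(s)=s^2$, gives $\delta=0$ and $\delta^2=|h|^2/2$ almost everywhere on $B$. So $B$ is a null set, and $J=|h|e^{-\pi|z|^2/2}$.

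In particular, $J\in W^{1,p}$. Fatou's lemma, together with duality for the gradient term, gives $\|J\|_\D\le1/\nu$. Thus $1=\|h\|\le\nu_0/\nu<1$, a contradiction.
\end{proof}

\section{Stable signals are almost determined by their samples}\label{sec:upper}

We now prove that the constant $\pi/4$ in Theorem~\ref{thm:main} cannot be lowered. If $|F|=|G|$ on $\Lambda$, then $(F+G)/(F-G)$ is purely imaginary at the points of $\Lambda$ where $F\ne G$. This forces the quotient to oscillate at frequency about $\pi/a$ or more. A maximum principle turns the oscillation into smallness of the Wronskian of $F$ and $G$. Wronskians were used for exact uniqueness results in \cite{GLR}. The two lemmas below are modelled on Zalcman's rescaling argument \cite{Z} and on Ahlfors' proof of the Schwarz lemma \cite{Ahl}.

\subsection{Functions which are imaginary on a lattice}

\begin{lemma}\label{lem:freq}
Let $0<\sigma<1$ and $r,M>0$. There is $a_0>0$ with the following property. Let $\Lambda$ be a translate of a lattice of spacing $a\le a_0$. Let $\Theta$ and $g$ be holomorphic on $B_r(z_0)$, with
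\[
\Theta'=e^g,\qquad|g''|\le M/a,\qquad\re\Theta=0\text{ on }\Lambda\cap B_r(z_0).
\]
Then $|g'(z_0)|>\sigma\pi/a$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for data $\Lambda_n,\Theta_n,g_n,z_n$ with $a_n\to0$. After a rigid motion, $\Lambda_n/a_n$ has the form \eqref{eq:normal} with parameters $\ell_n,\ell_n'$, and $|z_n|\le a_n$. The functions
\[
\widetilde\Theta_n(z):=\frac{\Theta_n(a_nz)-\Theta_n(0)}{a_n|\Theta_n'(0)|}
\]
are defined on discs which exhaust $\C$, and they are imaginary on $\Lambda_n/a_n$. They satisfy $\widetilde\Theta_n(0)=0$, $|\widetilde\Theta_n'(0)|=1$ and
\[
\widetilde\Theta_n''(z)/\widetilde\Theta_n'(z)=a_ng_n'(a_nz)=a_ng_n'(z_n)+O(a_n(1+|z|)).
\]
A subsequence therefore converges locally uniformly to a function $\widetilde\Theta$ with $\widetilde\Theta'(z)=\lambda e^{\beta z}$, where $|\lambda|=1$ and $|\beta|\le\sigma\pi$.

We may assume that $\ell_n\to\ell$ and $\ell_n'\to\ell'$. If $\ell>0$, let $\Lambda_\infty:=\ell\Z+(\ell'+i)\Z$. Its nonzero dual vectors are limits of nonzero dual vectors of $\Lambda_n/a_n$, so its spacing is one. If $\ell=0$, let $\Lambda_\infty:=\Z+i\Z$, which also has spacing one. In both cases, each point of $\Lambda_\infty$ is a limit of points of $\Lambda_n/a_n$. Hence $\re\widetilde\Theta=0$ on $\Lambda_\infty$.

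This is impossible if $\beta=0$, since then $\widetilde\Theta(z)=\lambda z$. If $\beta\ne0$, then $\re(\lambda e^{\beta z}/\beta)$ is constant on $\Lambda_\infty$. Letting $\re(\beta z)\to-\infty$ in $\Lambda_\infty$ shows that the constant is zero. Thus $\lambda/\beta$ is imaginary, and $\im(\beta z)\in\pi\Z$ on $\Lambda_\infty$. This gives $a(\Lambda_\infty)\ge\pi/|\beta|>1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\alpha>0$ and $0<A<\pi^2/(8\alpha)$. There are $\eta,a_0>0$ with the following property. Let $\Lambda$ be a translate of a lattice of spacing $a\le a_0$. Let $X,Y\not\equiv0$ be entire functions such that
\[
u:=\log|X|-\alpha|z|^2\quad\text{and}\quad v:=\log|Y|-\alpha|z|^2
\]
are nonpositive and tend to $-\infty$ at infinity. Suppose that $X/Y=\Theta'$ for a meromorphic function $\Theta$ with $\re\Theta=0$ on $\Lambda\cap\{Y\ne0\}$. Then, at every point of $\C$,
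\[
u\ge-\eta/a^2\ \Longrightarrow\ v\le-A/a^2,\qquad v\ge-\eta/a^2\ \Longrightarrow\ u\le-A/a^2.
\]
\end{lemma}

\begin{proof}
Choose $\sigma\in(0,1)$ and $\epsilon\in(0,1/9)$ with $(1-3\sqrt\epsilon)\sigma^2\pi^2/(8\alpha)\ge A$. Put
\[
T:=\frac{\sigma^2\pi^2}{8\alpha a^2},\qquad\Psi(z,t):=tu(z)+(1-t)v(z)+Tt(1-t),\quad 0<t<1.
\]
We claim that $\Psi\le\epsilon T$ when $a$ is small. Granting this, suppose that $v(z)\ge-\epsilon T$. The choice $t=\sqrt\epsilon$ gives $u(z)\le-(1-3\sqrt\epsilon)T\le-A/a^2$. The choice $t=1-\sqrt\epsilon$ gives the other implication. So the lemma holds with $\eta=\epsilon\sigma^2\pi^2/(8\alpha)$.

Suppose that $\Psi>\epsilon T$ somewhere. Since $u,v\le0$ and both tend to $-\infty$, the set $\{\Psi\ge\epsilon T\}$ is a compact subset of $\C\times[\epsilon,1-\epsilon]$. Hence $\Psi$ attains its maximum at a point $(z_0,t_0)$ of this set, and $X(z_0)Y(z_0)\ne0$. Put
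\[
\psi(z):=\Psi(z,t_0)-\Psi(z_0,t_0)\le0,\qquad h(z):=\psi(z)+\alpha|z-z_0|^2.
\]
The function $h$ differs from $t_0\log|X|+(1-t_0)\log|Y|$ by an affine function. It vanishes at $z_0$ and is at most $\alpha$ on the closed disc of radius one about $z_0$. By Jensen's formula, every zero $\zeta$ of $XY$ satisfies $\epsilon\log(1/|\zeta-z_0|)\le\alpha$. So $XY$ has no zeros in $B_r(z_0)$, where $r:=e^{-\alpha/\epsilon}$. On this disc, $\alpha-h$ is harmonic and nonnegative. Harnack's inequality gives $h\ge-2\alpha$, and hence $\psi\ge-3\alpha$, on $B_{r/2}(z_0)$.

On $B_r(z_0)$, write $X/Y=e^g$ and $\phi:=\re(g-g(z_0))$. We have $u-v=\re g$ and $\partial_t\Psi(z_0,t_0)=0$. Therefore
\begin{equation}\label{eq:key}
0\ge\Psi(z,t_0+s)-\Psi(z_0,t_0)=\psi(z)+s\phi(z)-Ts^2,\qquad|s|<\epsilon.
\end{equation}
For small $a$, we may take $s=\pm T^{-1/2}$. This gives $|\phi|\le(3\alpha+1)\sqrt T$ on $B_{r/2}(z_0)$. By interior estimates for harmonic functions, $|g''|\le M/a$ on $B_{r/4}(z_0)$, where $M$ depends only on $\alpha$ and $\epsilon$.

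For $z$ near $z_0$, we may also take $s=\phi(z)/(2T)$ in \eqref{eq:key}. It follows that $\psi+\phi^2/(4T)$ has a local maximum at $z_0$. Its Laplacian there is nonpositive:
\[
-4\alpha+\frac{|g'(z_0)|^2}{2T}\le0,\qquad\text{that is,}\qquad|g'(z_0)|\le\frac{\sigma\pi}a.
\]
For small $a$, this contradicts Lemma~\ref{lem:freq} on $B_{r/4}(z_0)$.
\end{proof}

\subsection{From samples to the whole plane}

The next estimate assumes no stability. Lemma~\ref{lem:sep} enters its proof in two steps, each of which contributes half of the exponent.

\begin{proposition}\label{prop:sample}
Let $0<A<\pi/8$. There are $C,a_0>0$, depending only on $p$ and $A$, such that
\[
\big\||F|-|G|\big\|\le Ca\|F-G\|+Ce^{-2A/a^2}\|F+G\|
\]
whenever $F,G\in\F^p$ have equal moduli on a translate of a lattice of spacing $a\le a_0$.
\end{proposition}

\begin{proof}
Fix $\alpha>\pi$ with $A<\pi^2/(8\alpha)$, write $N=N_\alpha$, and let $\eta$ be given by Lemma~\ref{lem:sep}. Put $S:=F+G$ and $D:=F-G$. We show that
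\begin{equation}\label{eq:origin}
\big||F(0)|-|G(0)|\big|\le CaN(D)+Ce^{-2A/a^2}N(S).
\end{equation}
The proposition follows by applying \eqref{eq:origin} to $U_\zeta F$ and $U_\zeta G$, taking the $L^p$ norm in $\zeta$, and using \eqref{eq:max}.

Let $W:=S'D-SD'$, and put
\[
[S]:=|S|e^{-\alpha|z|^2/2},\qquad[D]:=|D|e^{-\alpha|z|^2/2},\qquad[W]:=|W|e^{-\alpha|z|^2}.
\]
The shifts defined like $U_\zeta$, with $\alpha$ in place of $\pi$, translate all three functions when applied to $S$ and $D$. Cauchy's estimate at the origin therefore gives
\begin{equation}\label{eq:cauchy}
[W](z)\le\frac C\rho\,\sup_{B_\rho(z)}[S]\,\sup_{B_\rho(z)}[D],\qquad z\in\C,\quad 0<\rho\le1.
\end{equation}
In the same way, there is $C_0=C_0(\alpha)\ge1$ such that each of the three functions is Lipschitz with constant $C_0$ times its supremum. By \eqref{eq:point} and \eqref{eq:cauchy}, they all vanish at infinity. Put $m:=\max[W]$.

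We have $\re(S\bar D)=|F|^2-|G|^2=0$ at the sampling points. If $m>0$, then Lemma~\ref{lem:sep} thus applies to
\begin{equation}\label{eq:choice}
X=\frac Wm,\qquad Y=\frac{D^2}{N(D)^2},\qquad\Theta=\frac{N(D)^2}m\cdot\frac SD.
\end{equation}
It also applies with $S$ and $D$ interchanged.

\emph{Step 1: the Wronskian is small everywhere.} Suppose that $m>0$. On the disc of radius $1/(2C_0)$ about a maximum point of $[W]$, we have $u\ge-\log2\ge-\eta/a^2$ for small $a$. By Lemma~\ref{lem:sep}, the bounds $[D]\le e^{-A/(2a^2)}N(D)$ and $[S]\le e^{-A/(2a^2)}N(S)$ hold on this disc. Hence \eqref{eq:cauchy} gives
\begin{equation}\label{eq:m}
m\le Ce^{-A/a^2}N(S)N(D).
\end{equation}

\emph{Step 2: it is smaller still where $D$ is large.} If $|D(0)|\le2C_0aN(D)$, then \eqref{eq:origin} follows from the triangle inequality. Otherwise, the Lipschitz bound gives
\[
[D]\ge|D(0)|/2>aN(D)\quad\text{on }B_a.
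\]
If $m>0$, the choice \eqref{eq:choice} has $v\ge2\log a\ge-\eta/a^2$ on $B_a$ for small $a$. Lemma~\ref{lem:sep} then gives $[W]\le e^{-A/a^2}m$ on $B_a$. With \eqref{eq:m}, we obtain
\[
|(S/D)'|=\frac{[W]}{[D]^2}\le Ce^{-2A/a^2}\frac{N(S)N(D)}{|D(0)|^2}\quad\text{on }B_a.
\]
This is trivially true if $m=0$. The disc $B_a$ contains a sampling point, at which $\re(S/D)=0$. We integrate from that point to the origin and use $|F|+|G|\ge|D|$. This gives
\[
\big||F(0)|-|G(0)|\big|\le|D(0)|\,\Big|\re\frac{S(0)}{D(0)}\Big|\le Ce^{-2A/a^2}N(S)\frac{aN(D)}{|D(0)|}\le Ce^{-2A/a^2}N(S).\qedhere
\]
\end{proof}

\subsection{Answering Question~\ref{q2}}

\begin{theorem}\label{thm:upper}
Let $1\le p<\infty$ and $\nu,\epsilon>0$. There is $a_0=a_0(p,\nu,\epsilon)>0$ with the following property. If $f\in\mathcal N_\nu$ and $g\in M^p(\R)$ satisfy $|\G f|=|\G g|$ on a sampling set of spacing $a\le a_0$, then
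\[
d(f,g)\le\exp\Big(-\frac{\pi/4-\epsilon}{a^2}\Big)\|f\|_{M^p}.
\]
\end{theorem}

\begin{proof}
A set of lines of spacing $a$ contains a square lattice of spacing $a$, so it suffices to treat lattices. Choose $A\in(0,\pi/8)$ with $2A>\pi/4-\epsilon$. Let $F=\mathcal Bf$ and $G=\mathcal Bg$, with the phase of $g$ chosen such that $\|F-G\|=d:=d(f,g)$. By Proposition~\ref{prop:sample},
\[
d\le\nu\big\||F|-|G|\big\|\le C\nu ad+C\nu e^{-2A/a^2}(2\|F\|+d).
\]
For small $a$, the terms containing $d$ on the right add up to at most $d/2$. Hence $d\le4C\nu e^{-2A/a^2}\|F\|$, and the claim follows after decreasing $a_0$.
\end{proof}

Theorem~\ref{thm:main} and Theorem~\ref{thm:upper} together, with the scale invariance of $s_p$, give the sharp rate.

\begin{corollary}\label{cor:rate}
Let $1\le p<\infty$. Suppose that $\nu>s_p(f_0)$ for some nonzero finite Hermite expansion $f_0$, for instance $f_0=\varphi$. Then
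\[
\mathcal E_\nu(\Lambda):=\sup\big\{d(f,g):\ f,g\in\mathcal N_\nu,\ \|f\|_{M^p}=1,\ |\G f|=|\G g|\text{ on }\Lambda\big\}
\]
is positive for every sampling set $\Lambda$. Uniformly over all sampling sets,
\[
\lim_{a(\Lambda)\to0}a(\Lambda)^2\log\mathcal E_\nu(\Lambda)=-\frac\pi4.
\]
\end{corollary}

\subsection{Discussion of the results}

\begin{enumerate}
\item Regime (I) with $P=1$ and $\tau=\vartheta=0$ gives the signals $\varphi\pm i\gamma\varphi(\cdot-1/a)$ of Theorem~\ref{thm:old}. Their constants $s_p$ therefore tend to $s_p(\varphi)$ as $\gamma\to0$, for every $a$. This gives the whole-plane bound, independent of $a$, which was conjectured in \cite[Section~4.3]{ABSW}. When $R>1/a$, so that the ball contains both bumps, the proof in \cite{ABSW} takes $\gamma<e^{-\pi/(2a^2)}$. To leading order in the exponent, this bound is the square of the optimal distance in Corollary~\ref{cor:rate}.

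\item If $f$ is real-valued and $\Lambda=a\Z\times\R$, the pair in Theorem~\ref{thm:main} can be taken real-valued. Choose $\tau=1$ and $\vartheta=\pi/2$. Then $K(-iz)$ and $iE(-iz)=2e^{-b\xi}\sin(bz)$ are real for real $z$, and a signal is real-valued exactly when its Bargmann transform is real on $\R$. So stability and real-valuedness together do not give uniqueness on any rectangular lattice. This was also expected in \cite[Section~4.3]{ABSW}.

\item Theorem~\ref{thm:upper} is false for $\mathcal M_\nu(\R^2)$ when $\nu>\nu_0$. Take $\xi=1/(2a)$ in the proof of Theorem~\ref{thm:threshold}. Then $\|F^\pm\|\le2\|1\|$, and \eqref{eq:det} with $x_1=0$ and $x_2=1/a$ gives $C\,d(F^+,F^-)\ge1-e^{-\pi/a^2}$. The weighted class thus contains ambiguities of order one on arbitrarily fine lattices.

\item We have not decided Question~\ref{q1} at the single value $\nu=\nu_0$. Nor do we know whether the infimum of $s_p$ over all nonzero signals equals its infimum over nonzero finite Hermite expansions. Equality would show that the threshold for $\nu$ in Corollary~\ref{cor:rate} is optimal as well.
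\end{enumerate}

\appendix
\section{List of symbols}\label{app}
\begin{itemize}
\item $d$, $s_p$, $\mathcal N_\nu$, $\mathcal M_\nu(\R^2)$: distance, unweighted constant and stable classes (Section~1).
\item $\mu$, $\|\cdot\|$, $\F^p$, $U_\zeta$, $N_\alpha$: Fock space notation (Section~\ref{ssec:fock}).
\item $\|\cdot\|_\D$, $c_p$: weighted Sobolev norm and its constant (Section~\ref{ssec:constants}).
\item $a(\Lambda)$: spacing of a sampling set (Section~\ref{ssec:lattices}).
\item $K$, $E$, $F^\pm$: multipliers and counterexamples (Section~\ref{sec:construction}).
\item $\kappa$, $\nu_0$: mean of $|\cos|^p$ and the threshold $c_p(0)$ (Section~\ref{sec:stability}).
\end{itemize}

\end{document}
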